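# A SHORT PROOF OF TREIMAN'S CRITERIA FOR LIPSCHITZ AND DIRECTIONALLY LIPSCHITZ BEHAVIOR

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The main rules for calculating with Clarke's generalized gradients assume that some function is locally Lipschitz, or at least directionally Lipschitz. It is therefore useful to recognize these properties from first order information. Treiman [**13**] showed that, for a lower semicontinuous (l.s.c.) function on a Banach space, each property is equivalent to a local bound on subgradients, and also to a local bound on lower Hadamard derivatives.

Let $E$ be a real Banach space and let $f:E\to\mathbf R\cup\{+\infty\}$ be l.s.c. and finite at $x$. Write $x'\to_f x$ when $x'\to x$ and $f(x')\to f(x)$, with $x'=x$ allowed. By lower semicontinuity, the sets $\{x'\in X: f(x')<f(x)+\delta\}$, with $X$ a neighborhood of $x$ and $\delta>0$, form a base for this convergence. The *lower Hadamard derivative*, the *upper subderivative* and the set of *subgradients* are

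$$f^{\#}(x;y)=\liminf_{y'\to y,\ t\searrow0}\frac{f(x+ty')-f(x)}{t},$$

$$f^{\uparrow}(x;y)=\sup_{\epsilon>0}\ \limsup_{x'\to_f x,\ t\searrow0}\ \inf_{\|y'-y\|<\epsilon}\frac{f(x'+ty')-f(x')}{t},$$

$$\partial f(x)=\{v^*\in E^*:\langle v^*,y\rangle\le f^{\uparrow}(x;y)\text{ for all }y\in E\}.$$

Taking $x'=x$ in the second formula shows that

$$f^{\#}(x;y)\le f^{\uparrow}(x;y).\tag{1.1}$$

Following Rockafellar [**9**], $f$ is *directionally Lipschitz* at $x$ with respect to $y$ if

$$\limsup_{x'\to_f x,\ y'\to y,\ t\searrow0}\frac{f(x'+ty')-f(x')}{t}<\infty.\tag{1.2}$$

The formula printed in [**13**] has $x'\to x$ in place of $x'\to_f x$. The example at the end of Section 4 shows that it must be read as (1.2).

We need one fact about subgradients. It is the Hahn-Banach theorem applied to the l.s.c. sublinear function $f^{\uparrow}(x;\cdot)$.

THEOREM 1. [**9**, Theorem 4] *If $f(x)$ is finite and $f^{\uparrow}(x;0)>-\infty$, then $\partial f(x)$ is nonempty and*

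$$f^{\uparrow}(x;y)=\sup\{\langle v^*,y\rangle:v^*\in\partial f(x)\}\quad\text{for all }y\in E.$$

Treiman's proof has three ingredients: a Bishop-Phelps argument in the epigraph, his inclusion between contingent and Clarke tangent cones [**12**], and a separate variational argument for points that have no subgradients. Later work reaches such criteria through mean value inequalities.

For subgradients one can use Zagrodny's theorem [**14**] or its variants [**1**, **10**]; see [**11**] for a quantitative form of the directional criterion. A compact version of the underlying argument is given by Jules and Lassonde [**8**, Theorem 2.1 and Lemma 3.1]. One minimizes along a segment, penalizes the distance to a segment, and applies Ekeland's principle for a sequence of parameters. One then invokes a sum rule and estimates the subgradients of the penalty.

For Hadamard derivatives one can use multidirectional inequalities [**3**, **4**]. Hamamdjiev, Ivanov and Zlateva [**6**] obtain such an inequality quickly from the Bishop-Phelps lemma, but their passage to subgradients again requires distance penalties and a sum rule.

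The purpose of this paper is to prove both of Treiman's characterizations [**13**, Theorems 5 and 6], for l.s.c. functions on an arbitrary Banach space, from one application of Ekeland's principle. The principle is applied on a cylinder, in a metric that makes sideways motion expensive. It yields a single point at which the Hadamard derivative and a subgradient are both large in the required direction. No penalty function, sequence of approximate minimizers, sum rule or tangent cone is needed. Section 2 contains this argument, and Sections 3 and 4 deduce the two characterizations.

**2. Increments and derivatives.** From now on $E$ is a real Banach space and $f:E\to\mathbf R\cup\{+\infty\}$ is l.s.c. Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$. Conditions on derivatives and subgradients are imposed only at points where $f$ is finite. An l.s.c. function is bounded below near each such point, so allowing the value $-\infty$ elsewhere would not affect the local results below.

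Besides Theorem 1, the only result we quote is Ekeland's principle.

THEOREM 2. [**5**, Theorem 1.1] *Let $(Q,d)$ be a complete metric space and let $F:Q\to\mathbf R\cup\{+\infty\}$ be* l.s.c. *and bounded below. If $c>0$ and $F(p_0)\le\inf F+c<\infty$, then there is a $p\in Q$ with*

$$F(p)\le F(p_0),\qquad d(p,p_0)\le c,\qquad F(q)\ge F(p)-d(q,p)\quad\text{for all }q\in Q.$$

The next lemma is a mean value inequality of the familiar kind, and our contribution is its proof. The model is the one-variable argument in [**8**, Lemma 3.1], which minimizes $f(a+sy)-Ms$ over an interval. Treating $s$ as an additional variable is an idea found in [**2**] and [**6**]. Weighted product metrics are a standard device in applications of Ekeland's principle to metric regularity; see [**7**].

LEMMA 1. *Let $a,y\in E$, $M\in\mathbf R$ and $t,r,\epsilon>0$. Assume that $f$ is finite at $a$ and bounded below on*

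$$C=\{a+sy+u:0\le s\le t,\ \|u\|\le r\},$$

*and that $f(a+ty)>f(a)+Mt$. Then there is a $z\in C$ such that $f(z)\le f(a)+|M|t$ and*

$$\sup\{\langle v^*,y\rangle:v^*\in\partial f(z)\}\ \ge\ f^{\#}(z;y)\ \ge\ M-\epsilon.\tag{2.1}$$

*Proof.* Since $f$ is l.s.c., we can decrease $r$ so that

$$f(a+ty+u)>f(a)+Mt\quad\text{whenever }\|u\|\le r.\tag{2.2}$$

On the cylinder $Q=\bar B(0,r)\times[0,t]$ the function

$$F(u,s)=f(a+sy+u)-Ms$$

is l.s.c. and bounded below. Choose $c>0$ with $F(0,0)\le\inf F+c$, and then choose $K>c/r$. Give $Q$ the complete metric

$$d\big((u,s),(u',s')\big)=K\|u-u'\|+\epsilon|s-s'|.$$

Let $(u,s)$ be the point that Theorem 2 provides for $p_0=(0,0)$, and put $z=a+sy+u$.

The first conclusion of Theorem 2 says that $f(z)\le f(a)+Ms$. This gives the required bound on $f(z)$, and by (2.2) it forces $s<t$. The second conclusion gives $K\|u\|\le c$, so $\|u\|<r$. Hence $(u+w,s+h)\in Q$ for all small $w\in E$ and all small $h\ge0$. For these points the third conclusion reads

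$$f(z+hy+w)\ge f(z)+(M-\epsilon)h-K\|w\|.\tag{2.3}$$

Taking $w=h(y'-y)$ in (2.3) gives $f^{\#}(z;y)\ge M-\epsilon$. Taking $h=0$ gives $f^{\#}(z;0)\ge0$. By (1.1) we then have $f^{\uparrow}(z;0)\ge0$, so Theorem 1 applies at $z$. The supremum in (2.1) therefore equals $f^{\uparrow}(z;y)$, which is at least $f^{\#}(z;y)$. ∎

Treiman derives the following comparison from [**12**] and uses it to prove his criteria. We will not need it, but it follows at once from the lemma.

COROLLARY 1. [**13**, Theorem 3] *If $f(x)$ is finite, then for every $y\in E$,*

$$f^{\uparrow}(x;y)\le\limsup_{x'\to_f x}f^{\#}(x';y).$$

*Proof.* Let $m<M$ be real numbers larger than the right side. Choose $\delta>0$ so that $f$ is bounded below on $\bar B(x,3\delta)$ and $f^{\#}(z;y)<m$ at every $z$ in this ball with $f(z)<f(x)+2\delta$. Let $x'\in B(x,\delta)$ with $f(x')<f(x)+\delta$, and let $t>0$ satisfy $t\|y\|<\delta$ and $t|M|<\delta$. Lemma 1, with $a=x'$, $r=\delta$ and $\epsilon=M-m$, rules out $f(x'+ty)>f(x')+Mt$. Hence $f^{\uparrow}(x;y)\le M$. ∎

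**3. The Lipschitz case.** Here Lemma 1 is applied to the segment joining two points near $x$.

THEOREM 3. [**13**, Theorem 5] *Let $f$ be an* l.s.c. *function on a Banach space $E$, finite at $x$. The following are equivalent*:

(i) *$f$ is finite and Lipschitz on a neighborhood of $x$;*

(ii) *$\bigcup_{x'\in N}\partial f(x')$ is bounded in $E^*$ for some neighborhood $N$ of $x$;*

(iii) *there are a neighborhood $N$ of $x$ and an $L>0$ with $|f^{\#}(x';y)|<L$ for all $x'\in N$ and $y\in\bar B(0,1)$;*

(iv) *there are a neighborhood $N$ of $x$ and an $M>0$ with $f^{\#}(x';y)\le M$ for all $x'\in N$ and $y\in\bar B(0,1)$.*

*Proof.* (i) $\Rightarrow$ (ii), (iii). If $f$ is Lipschitz with constant $L_0$ on an open neighborhood $N$ of $x$, the definitions give

$$-L_0\|y\|\le f^{\#}(x';y)\le f^{\uparrow}(x';y)\le L_0\|y\|$$

for $x'\in N$ and $y\in E$. Both (ii) and (iii) follow.

(iii) $\Rightarrow$ (iv). Take $M=L$.

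(ii) or (iv) $\Rightarrow$ (i). Let $M\ge0$ be a bound for the norms in (ii), or the bound in (iv). Choose $\rho>0$ so that $\bar B(x,2\rho)\subset N$ and $f$ is bounded below on this ball. We claim that

$$f(b)\le f(a)+(M+2)\|b-a\|\tag{3.1}$$

for all $a,b\in B(x,\rho)$ with $f(a)$ finite.

If (3.1) fails, apply Lemma 1 with $t=\|b-a\|$, $y=(b-a)/t$, $r=\rho$, $\epsilon=1$ and slope $M+2$. It gives a $z\in N$ at which both quantities in (2.1) are at least $M+1$. Since $\|y\|=1$, this contradicts whichever of (ii) and (iv) was assumed.

Taking $a=x$ in (3.1) shows that $f$ is finite on $B(x,\rho)$. We may therefore interchange $a$ and $b$, which proves (i). ∎

**4. The directionally Lipschitz case.** The same argument works here. The bound on $f(z)$ in Lemma 1 keeps $z$ in the level set on which the hypotheses hold. The direction $y=0$ needs no separate treatment.

THEOREM 4. [**13**, Theorem 6] *Let $f$ be an* l.s.c. *function on a Banach space $E$, finite at $x$, and let $y\in E$. The following are equivalent, where each of* (ii)–(iv) *is to hold for some neighborhoods $X$ of $x$ and $Y$ of $y$ and some $\delta>0$*:

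(i) *$f$ is directionally Lipschitz at $x$ with respect to $y$, in the sense of* (1.2);

(ii) *the set $\{f^{\#}(x';y'):x'\in X,\ f(x')<f(x)+\delta,\ y'\in Y\}$ is bounded above;*

(iii) *$f$ is directionally Lipschitz at every $x'\in X$ with $f(x')<f(x)+\delta$, with respect to every $y'\in Y$;*

(iv) *the set $\{\langle v^*,y'\rangle:x'\in X,\ f(x')\le f(x)+\delta,\ v^*\in\partial f(x'),\ y'\in Y\}$ is bounded above.*

*Proof.* (i) $\Rightarrow$ (ii), (iii), (iv). Condition (i) means that there are open neighborhoods $X$ of $x$ and $Y$ of $y$, and numbers $\delta,\lambda,M>0$, such that

$$f(x'+ty')\le f(x')+Mt\quad\text{if }x'\in X,\ f(x')<f(x)+\delta,\ y'\in Y,\ 0<t<\lambda.\tag{4.1}$$

Fix $x'$ and $y'$ as in (4.1). The conditions on them are open in $(x',f(x'),y')$, so they hold eventually for $x''$ and $y''$ as $x''\to_f x'$ and $y''\to y'$. This proves (iii) and shows that $f^{\uparrow}(x';y')\le M$. Now (ii) follows from (1.1). Statement (iv), with $\delta/2$ in place of $\delta$, follows from the definition of $\partial f$.

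(iii) $\Rightarrow$ (i). Take $x'=x$ and $y'=y$.

(ii) or (iv) $\Rightarrow$ (i). Let $M\ge0$ be an upper bound for the set in question. Choose $\rho>0$ so that $B(y,\rho)\subset Y$, $\bar B(x,3\rho)\subset X$, and $f$ is bounded below on the latter ball. Choose $\lambda>0$ with

$$\lambda(\|y\|+\rho)\le\rho\quad\text{and}\quad\lambda(M+2)\le\delta/2.$$

To prove (i), it is enough to show that

$$f(x'+ty')\le f(x')+(M+2)t\tag{4.2}$$

whenever $x'\in B(x,\rho)$, $f(x')<f(x)+\delta/2$, $y'\in B(y,\rho)$ and $0<t<\lambda$.

If (4.2) fails, apply Lemma 1 with $a=x'$, direction $y'$, $r=\rho$, $\epsilon=1$ and slope $M+2$. The set $C$ lies in $\bar B(x,3\rho)$, so the lemma gives a $z\in X$ with

$$f(z)\le f(x')+(M+2)t<f(x)+\delta$$

and

$$\sup\{\langle v^*,y'\rangle:v^*\in\partial f(z)\}\ge f^{\#}(z;y')\ge M+1.$$

In either case this contradicts the choice of $M$. ∎

*Example.* The requirement $f(x')\to f(x)$ cannot be dropped from (1.2). Define an l.s.c. function on $\mathbf R$ by

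$$f(s)=\begin{cases}0&\text{if }s\ge0,\\ 2-\min\{1,\sqrt{-s}\}&\text{if }s<0.\end{cases}$$

At $x=0$ and $y=1$, condition (ii) of Theorem 4 holds with $\delta=1$ and $Y=(0,2)$. Indeed, only points $x'\ge0$ are involved, and there $f^{\#}(x';y')=0$ for $y'\in Y$. However,

$$\frac{f(-2t+t)-f(-2t)}{t}=\frac{\sqrt2-1}{\sqrt t}\to\infty\quad\text{as }t\searrow0,$$

so the upper limit over unrestricted $x'\to0$ is infinite.
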